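\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Yh}{\hat{Y}}

\title{The Price of Correlation in the Relay Channel:\\ A Sharp Threshold for the On-Off Adder Channel\\ with a Weak Relay-to-Receiver Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how much rate must be given up for a small amount of correlation between the inputs of the transmitter and the relay. Kang and Ulukus obtain such correlation at the price of dependence across blocks. We show that, on a finite relay channel, a second-moment condition allows the price per unit of correlation to be made arbitrarily small. Under this condition, a Compress-And-Forward (CAF) rate can be exceeded whenever correlated inputs on the same support would increase its formula. We then show that the condition gives the exact threshold for the binary adder relay channel with on-off links, link states known at the receiver, and a weak relay-to-receiver link. Let the transmitter-to-relay, direct and relay-to-receiver links be on with probabilities $\alpha,\beta,\gamma\in(0,1)$. For fixed $\alpha,\beta$ and all sufficiently small $\gamma$, CAF achieves the capacity if and only if $\alpha<\beta^2$. For such $\gamma$, the capacity below the threshold has a closed form and lies strictly below the cut-set and El Gamal--Gohari--Nair bounds. For such $\gamma$ and $\beta^2\le\alpha<\beta$, our scheme exceeds both the combined decode-and-compress rate of Cover and El Gamal and the Kang--Ulukus rate.
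\end{abstract}

\newpage

\section{Introduction}
The relay channel was introduced by van der Meulen \cite{vdM}, and its two basic coding schemes, Decode-And-Forward (DAF) and Compress-And-Forward (CAF), are due to Cover and El Gamal \cite{CEG}. In DAF, the transmitter and the relay share a decoded message and can therefore correlate their inputs. This is of little use when the relay hears the transmitter less well than the receiver does. CAF remains useful in that case, but it works with independent inputs.

Kang and Ulukus \cite{KU}, building on Ahlswede and Han \cite{AH}, observed that correlation does not require decoding. In their scheme, the transmitter draws each codeword conditioned on its previous one, and the relay draws each codeword conditioned on its previous compressed observation. The two inputs become correlated, but so do consecutive blocks, which wastes rate. They call the second effect the price of the first, and leave open which of the two is larger.

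We ask for the {\it marginal} price: starting from independent inputs, how much rate must be lost per unit of correlation, when any code may be used? If this price is zero, then even the slightest preference of the channel for correlated inputs makes CAF suboptimal. If it is positive, then CAF can achieve the capacity of a channel that prefers correlated inputs. We will show that both cases occur, and we will locate the boundary between them in a simple family of channels.

Our scheme lengthens the memory in \cite{KU}. The transmitter biases an input by a product of functions of $d$ earlier inputs, and the relay biases its input by the corresponding product of its compressed observations. For binary inputs, these products are parities. The correlation between the two products decays exponentially in $d$, and so does the ability of the receiver to predict them. When the second decay is the faster one, the marginal price vanishes as $d$ grows. This gives a sufficient condition which involves three second moments of a single channel use.

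We then study a binary adder relay channel whose links are switched on and off at random. Let the transmitter be heard by the relay with probability $\alpha$ and by the receiver with probability $\beta$. As the relay-to-receiver link becomes weak, the boundary of our condition tends to $\alpha=\beta^2$. Our main result is that this is the true threshold. For $\alpha<\beta^2$ and a weak enough relay-to-receiver link, every code pays at least a fixed price per unit of correlation, and CAF achieves the capacity. To prove this, we introduce a fictitious observer who sees every symbol that the relay sees, hidden among additional ones. The two inputs are independent given the past of this observer, and we bound its ability to predict either of them by the entropy lost at the true receiver.

We finish by comparing with earlier bounds, again for a weak relay-to-receiver link. For $\beta^2\le\alpha<\beta$, neither the combined DAF and CAF rate \cite[Theorem 7]{CEG}, \cite{CMG} nor the rate of \cite[Theorem 1]{KU} improves on CAF, whereas our scheme does. For $\alpha<\beta^2$, the strengthened cut-set bound of El Gamal, Gohari and Nair \cite[Theorem 1]{EGN} is strictly larger than the capacity.

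Several earlier works are related to ours. Apart from \cite{KU}, correlation without decoding appears in linear relaying \cite{EMZ} and in hybrid coding \cite{MLK}. Small correlations whose benefit outweighs their cost were obtained from noisy feedback by Lapidoth and Wigger \cite{LW}, and, in relay channels, from an additional cooperating node by Kosut, Effros and Langberg \cite{KEL}. We use neither resource. The amplification of a small advantage through products is similar in spirit to Maurer's repetition protocol \cite{Mau}, and correlation that is hidden from a third party was studied in repeated games by Gossner and Tomala \cite{GT}. Our channel is a wireless erasure network in the sense of \cite{Dana}, except that simultaneous signals add. CAF is known to achieve the capacity of the channels of Kim \cite{Kim}, where it meets the cut-set bound, and of Aleksic, Razaghi and Yu \cite{ARY}, where it does not. In both cases the relay has an orthogonal link to the receiver, so that correlation offers no reward.

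\section{The Relay Channel}
Consider a relay channel $p(y,y_1|x,x_1)$ with finite alphabets. In an $n$-length code, the transmitter maps a uniform message to $X^n$, the relay sends $X_{1i}$ as a function of $Y_1^{i-1}$, and the receiver estimates the message from $Y^n$. The capacity $C$ is the supremum of the rates at which the average probability of error can be made to vanish. Logarithms are natural, and $\|A\|=(\E[A^2])^{1/2}$.

Fix a finite test channel $p(\hat y_1|y_1,x_1)$. For any joint input distribution $p$, define
\begin{align}
I_1(p)&\triangleq I(X;Y,\Yh_1|X_1)\\
I_2(p)&\triangleq I(X,X_1;Y)-I(Y_1;\Yh_1|X,X_1,Y)
\end{align}
and $R(p)\triangleq\min\{I_1(p),I_2(p)\}$. Up to terms linear in $p$, these two functions are $H(Y,\Yh_1|X_1)$ and $H(Y)$. Hence both are concave. We use the CAF theorem in the following form; see \cite[Theorem 3]{KU} for its equivalence to the original one.

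\begin{Theo}[\cite{CEG}]\label{CAF}
If $p$ is a product distribution, then $C\ge R(p)$.
\end{Theo}

The {\it on-off adder relay channel} has inputs $X,X_1\in\{-1,1\}$ and outputs
\begin{equation}\label{chan}
Y_1=SX,\qquad Y=(S,\,T,\,T_1,\,TX+T_1X_1)
\end{equation}
The link states $S,T,T_1\in\{0,1\}$ are independent, are drawn afresh in each channel use, and have means $\alpha,\beta,\gamma\in(0,1)$. As in \cite{Dana}, the receiver learns all of the states. We define
\begin{equation}
R_0\triangleq\Big(\beta+\gamma-\frac{\beta\gamma}{2}\Big)\ln2,\qquad
R_{\rm b}\triangleq(\alpha+\beta-\alpha\beta)\ln2
\end{equation}
The broadcast cut gives $C\le R_{\rm b}$. Independent inputs satisfy $H(X+X_1)\le\frac32\ln2$, the sum capacity of the binary adder channel, and therefore $I(X,X_1;Y)\le R_0$. Independent uniform inputs with $\Yh_1=Y_1$ give $I_1=R_{\rm b}$ and $I_2=R_0$. Thus the best CAF rate, with or without time-sharing, is $\min\{R_0,R_{\rm b}\}$. We have $R_0<R_{\rm b}$ if and only if
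\begin{equation}\label{weak}
\gamma(1-\beta/2)<\alpha(1-\beta)
\end{equation}
which holds for all small $\gamma$.

\section{An Achievability Scheme with a Vanishing Price of Correlation}\label{sec:ach}
We work with frames of $B$ blocks, and mark the variables of the $l$th block by the subscript $[l]$. We write $A^{[l]}$ for $(A_{[1]},\dots,A_{[l]})$, and $Z$ for $(X_1,Y,\Yh_1)$. Consider a distribution of the form
\begin{equation}\label{distr}
p(x^{[B]})\prod_{l=1}^B p(x_{1[l]}|x_1^{[l-1]},\hat y_1^{[l-1]})\,
p(y_{[l]},y_{1[l]}|x_{[l]},x_{1[l]})\,p(\hat y_{1[l]}|y_{1[l]},x_{1[l]})
\end{equation}
and let $p_{[l]}$ be the distribution of $(X_{[l]},X_{1[l]})$. This is a finite-horizon version of the process in \cite{KU}, with longer memory. The following coding lemma is proved in Appendix \ref{app:code}.

\begin{Lem}\label{code}
For every distribution of the form (\ref{distr}),
\begin{equation}\label{rate}
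C\ge\frac1B\min\bigg\{I(X^{[B]};Z^{[B]}),\ \sum_{l=1}^B\Big(I_2(p_{[l]})-I(Y_{[l]};Y^{[l-1]})\Big)\bigg\}
\end{equation}
\end{Lem}

Let $p=p(x)p(x_1)$ be a product distribution, and let $p'$ be a joint distribution that vanishes wherever $p$ does. We wish to move from $p$ towards $p'$. On the support of $p$, we can write
\begin{equation}
\frac{p'(x,x_1)}{p(x)p(x_1)}=1+a_0(x)+b_0(x_1)+\sum_{k=1}^K a_k(x)b_k(x_1)
\end{equation}
where $K\ge1$ and all of the $a_k$ and $b_k$ have mean zero under $p$. We choose functions $u(X)$ and $f(X_1,\Yh_1)$ with mean zero under $p$, and an integer $d\ge1$, and we set $B=Kd+1$.

\vspace*{0.1in}\noindent
{\bf The first $B-1$ blocks:} The inputs in these blocks are i.i.d.\ according to $p$. We divide the blocks into $K$ groups $\mathcal G_1,\dots,\mathcal G_K$ of size $d$, and define
\begin{equation}
U_k\triangleq\prod_{l\in\mathcal G_k}u(X_{[l]}),\qquad
F_k\triangleq\prod_{l\in\mathcal G_k}f(X_{1[l]},\Yh_{1[l]})
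\end{equation}

\vspace*{0.1in}\noindent
{\bf The last block:} Given the past, $X_{[B]}$ and $X_{1[B]}$ are drawn independently from
\begin{equation}\label{last}
p(x)\Big(1+ta_0(x)+\epsilon\sum_{k=1}^KU_ka_k(x)\Big),\qquad
p(x_1)\Big(1+tb_0(x_1)+\epsilon_1\sum_{k=1}^KF_kb_k(x_1)\Big)
\end{equation}
These are probability distributions when $t,\epsilon,\epsilon_1>0$ are small.

\vspace*{0.1in}\noindent
{\bf Gain and price:} Let $\kappa\triangleq\E[uf]>0$ and $\epsilon\epsilon_1\kappa^d=t$. Then the inputs of the last block have distribution $(1-t)p+tp'+O(t^2)$, so that the gain is linear in $t$, with a slope that does not depend on $d$. The loss in (\ref{rate}) due to the dependence across the blocks is, to leading order, at most a constant multiple of
\begin{equation}
\epsilon^2\|\E[u|Z]\|^{2d}+\epsilon_1^2\|\E[f|Y]\|^{2d}
\end{equation}
Balancing these two terms and letting $d$ grow, we obtain the following theorem. The complete calculation is in Appendix \ref{app:free}.

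\begin{Theo}\label{free}
Fix a test channel and a product distribution $p$. Suppose that there are zero-mean functions $u(X)$ and $f(X_1,\Yh_1)$ such that, under $p$,
\begin{equation}\label{cond}
\E[uf]>\|\E[u|Z]\|\;\|\E[f|Y]\|
\end{equation}
If $R(p')>R(p)$ for some joint distribution $p'$ that vanishes wherever $p$ does, then $C>R(p)$. When $I_1(p)>I_2(p)$, it suffices that (\ref{cond}) hold with $Y$ in place of $Z$.
\end{Theo}

Condition (\ref{cond}) is mild when $Y$ and $Y_1$ are independent given the inputs. Suppose that the relay has an unbiased estimate of $u$, i.e., $\E[f|X,X_1]=u(X)$, and that $u(X)$ is not a function of $Y$. Then $\E[uf]=\|u\|^2$ and $\|\E[f|Y]\|=\|\E[u|Y]\|<\|u\|$, so that (\ref{cond}) holds however noisy the estimate is. For binary $X$, an unbiased estimate exists as soon as $\Yh_1$ depends on $X$ for each value of $X_1$. The channel (\ref{chan}) is not of this type, because the receiver knows $S$. We examine it next.

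\section{Revisiting the CAF Scheme on the On-Off Adder Channel}
Let $\pi$ denote the distribution of one use of (\ref{chan}) with independent uniform inputs. For an arbitrary $n$-length code, define
\begin{equation}
\Delta\triangleq D(P_{Y^n}\|\pi_Y^n),\qquad g\triangleq\tfrac12\beta\gamma\ln2
\end{equation}
Under $\pi$ and given the states, the sum produced by the inputs $(x,x_1)$ has probability $1$, $\frac12$ or $2^{-(3+xx_1)/2}$, according as none, one or both of $T,T_1$ equal $1$. The states at time $i$ are independent of $(X_i,X_{1i})$. Moreover, $Y^n$ is a function of $X^n$ and the states, so that $I(X^n;Y^n)=H(Y^n)-nH(S,T,T_1)$. Substituting $H(Y^n)=-\E[\ln\pi_Y^n(Y^n)]-\Delta$, we obtain
\begin{equation}\label{ident}
I(X^n;Y^n)=nR_0+g\sum_{i=1}^n\E[X_iX_{1i}]-\Delta
\end{equation}
The second term is the reward for correlation, and $\Delta$ is its price. For a single channel use with any joint input distribution, the same calculation gives
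\begin{equation}\label{ident1}
I(X,X_1;Y)=R_0+g\,\E[XX_1]-D(P_Y\|\pi_Y)
\end{equation}

To bound the reward by the price, let $\rho\triangleq\sqrt\alpha$. We define two auxiliary outputs of each channel use.

\vspace*{0.1in}\noindent
{\bf The observer:} Let $J=1$ if $S=1$. If $S=0$, let $J=1$ with probability $\tau\triangleq\rho/(1+\rho)$ and $J=0$ otherwise. Then $Pr(J=1)=Pr(S=1|J=1)=\rho$. Let $J_1$ be an independent Bernoulli variable with mean $\eta\triangleq\frac12\beta(1-\beta)\gamma$. The observer sees
\begin{equation}
L\triangleq(JX,\,J_1X_1)
\end{equation}
but does not see $S$.

\vspace*{0.1in}\noindent
{\bf The reduced receiver:} Let $G$ consist of $(S,T,T_1)$ together with
\begin{enumerate}
\item $X$, if $(S,T,T_1)=(1,1,0)$;
\item $X_1$, if $(T,T_1)=(0,1)$;
\item $XX_1$, if $(S,T,T_1)=(1,1,1)$.
\end{enumerate}
We note that $G$ is a function of $Y$, and also a function of $(Y_1,X_1,T,T_1)$.

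\vspace*{0.1in}
The observer sees a fraction $\rho$ of the transmitter's symbols, and each of these belongs to the relay with probability $\rho$. The receiver sees a fraction $\beta_0\triangleq\beta(1-\gamma)$ of the transmitter's symbols without interference, and knows which of them belong to the relay. We will show that when $\rho<\beta_0$ with a margin, the observer has essentially no advantage in predicting either terminal. Define
\begin{equation}
\phi(x)\triangleq\frac{1+x}{2}\ln(1+x)+\frac{1-x}{2}\ln(1-x)=\sup_t\,(tx-\ln\cosh t)
\end{equation}
which is the relative entropy between a sign with mean $x$ and a uniform sign. It is even and convex, and $\phi(x)\ge x^2/2$. For an arbitrary distribution $q$ of $(S,X,X_1)$, let $D_q(A)$ be the relative entropy between the distributions of $A$ under $q$ and under $\pi$. In both cases, $T,T_1,J,J_1$ are generated as above with fresh randomness. Finally, let
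\begin{equation}
\omega(q)\triangleq\sum_{x_1}q(S=0,X_1=x_1)\,\phi\big(\E_q[X|S=0,X_1=x_1]\big)
\end{equation}
which measures the bias of a symbol that the relay misses.

\begin{Lem}\label{single}
If $\lambda>0$ and $\rho+\lambda+2\eta\le\beta_0$, then, for every $q$,
\begin{equation}
D_q(L)\le D_q(G)+\big((2+1/\lambda)\tau+4\eta\big)\,\omega(q)
\end{equation}
\end{Lem}

The proof is in Appendix \ref{app:single}. In Appendix \ref{app:price}, we use this lemma to replace the reduced receiver by the observer, one symbol at a time. The result is a linear price that holds for all codes and all block lengths.

\begin{Theo}\label{price}
If $\sigma\triangleq\beta-\sqrt\alpha>0$ and $\gamma\le\sigma/12$, then every code for the channel (\ref{chan}) satisfies
\begin{equation}\label{priceineq}
\Delta\ge\beta\sigma\sqrt{\frac{\gamma(1-\beta)}{22}}\;\bigg|\sum_{i=1}^n\E[X_iX_{1i}]\bigg|
\end{equation}
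\end{Theo}

The price per unit of correlation in (\ref{priceineq}) is of order $\sqrt\gamma$, while the reward $g$ is of order $\gamma$. This leads to our main result.

\begin{Theo}\label{main}
The capacity of the channel (\ref{chan}) satisfies the following.
\begin{enumerate}
\item If $\alpha<\beta^2$ and $\gamma\le\frac13(1-\beta)(\beta-\sqrt\alpha)^2$, then $C=\min\{R_0,R_{\rm b}\}$.
\item If $\alpha>\beta^2(1-\gamma/2)^2$ and (\ref{weak}) holds, then $C>R_0$.
\end{enumerate}
In particular, for fixed $\alpha,\beta$ and all sufficiently small $\gamma$, CAF achieves the capacity if and only if $\alpha<\beta^2$.
\end{Theo}

To prove the first part, we note that $\gamma\le\beta(1-\beta)\sigma/3\le\sigma/12$, so that Theorem \ref{price} applies. The ratio of $g$ to the coefficient in (\ref{priceineq}) is at most $\frac{\ln2}{2}\sqrt{22/3}<1$. By (\ref{ident}), every code has $I(X^n;Y^n)\le nR_0$, and Fano's inequality gives $C\le R_0$. We already know that $\min\{R_0,R_{\rm b}\}\le C\le R_{\rm b}$.

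To prove the second part, we apply Theorem \ref{free} with uniform $p$ and $\Yh_1=Y_1$. By (\ref{weak}), $I_1(p)>I_2(p)=R_0$. For $p_\delta(x,x_1)\triangleq(1+\delta xx_1)/4$, (\ref{ident1}) gives
\begin{equation}\label{pdelta}
I_2(p_\delta)=I(X,X_1;Y)=R_0+g\delta-\beta\gamma\phi(\delta)
\end{equation}
Hence $R(p_\delta)>R_0$ for small $\delta>0$. We take $u=X$ and $f=Y_1=SX$. Independently of $S$, the output $Y$ determines $X$ with probability $\beta(1-\gamma/2)$, and leaves it uniform otherwise. Therefore,
\begin{equation}
\E[uf]=\alpha,\qquad\|\E[u|Y]\|^2=\beta(1-\gamma/2),\qquad\|\E[f|Y]\|^2=\alpha\beta(1-\gamma/2)
\end{equation}
and the condition of Theorem \ref{free} becomes $\sqrt\alpha>\beta(1-\gamma/2)$, as required.

\section{Comparison of Our Results with the Earlier Bounds}
Neither part of Theorem \ref{main} follows from the bounds discussed in the Introduction. The next theorem, proved in Appendix \ref{app:comp}, makes this precise.

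\begin{Theo}\label{comp}
Consider the channel (\ref{chan}), and assume (\ref{weak}).
\begin{enumerate}
\item If $\alpha\le\beta(1-\gamma)$, then the combined DAF and CAF rates of \cite[Theorem 7]{CEG} and \cite{CMG} are at most $R_0$.
\item If $\gamma\le8\beta(1-\beta)(1-\gamma)^3$, then the rate of \cite[Theorem 1]{KU} is at most $R_0$.
\item The upper bound of \cite[Theorem 1]{EGN}, and hence the cut-set bound, is strictly larger than $R_0$.
\end{enumerate}
\end{Theo}

For example, at $(\alpha,\beta,\gamma)=(\frac14,\frac12,\frac1{10})$ our scheme exceeds all of the rates in the first two parts. At $(\frac1{25},\frac23,\frac1{100})$ the capacity is exactly $101/150$ bits, and both upper bounds in the third part are loose.

Thus, when $\gamma$ is small, a relay with $\beta^2\le\alpha<\beta$ gains nothing from the combined formula, yet it can still correlate its input with the transmitter's at a profit. Below $\beta^2$, no code can do so. The gain that we prove comes from a small perturbation, and we have not optimized it. We do not determine the capacity above the threshold, or the exact boundary of the region where CAF is optimal at a fixed $\gamma$.

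\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{code}}\label{app:code}
We use the conditional form of the strong functional representation lemma \cite[Theorem 1 and (2)]{LE}. For finite random variables $(A,A',U)$, it represents $A'$ as a function of $(A,U,\Lambda)$, where $\Lambda$ is finite and independent of $(A,U)$, and, in bits,
\begin{equation}
H(A'|U,\Lambda)\le I(A;A'|U)+\log_2(I(A;A'|U)+1)+4
\end{equation}

Let boldface letters denote $n$ i.i.d.\ copies of the variables in (\ref{distr}). For each $l$, we apply this lemma to represent $\hat{\bm Y}_{1[l]}$ as a function of $(\bm Y_{1[l]},\bm X_{1[l]})$ and a seed $\Lambda_l$, with $U=\bm X_{1[l]}$. We also represent $\bm X_{1[l]}$ as a function of $(\bm X_1^{[l-1]},\hat{\bm Y}_1^{[l-1]})$ and a second finite seed. We take all of the seeds independent of each other and of $\bm X^{[B]}$, and denote their collection by $\Lambda$.

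Each value of $\Lambda$ is a strictly causal relay strategy for $nB$ channel uses. We thus have a finite memoryless relay channel with inputs $\bm X^{[B]}$ and $\Lambda$, and outputs $\bm Y^{[B]}$ and $\bm Y_1^{[B]}$. Any code for this channel is also a code for the original one. We apply Theorem \ref{CAF} to it, with the compressed observation $\hat{\bm Y}_1^{[B]}$, which is a function of $(\Lambda,\bm Y_1^{[B]})$. The first term is
\begin{equation}
I(\bm X^{[B]};\bm Y^{[B]},\hat{\bm Y}_1^{[B]}|\Lambda)
=I(\bm X^{[B]};\bm Y^{[B]},\hat{\bm Y}_1^{[B]},\Lambda)\ge nI(X^{[B]};Z^{[B]})
\end{equation}
because $\bm X_1^{[B]}$ is a function of $(\Lambda,\hat{\bm Y}_1^{[B]})$. The second term is
\begin{align}
H(\bm Y^{[B]})&-H(\bm Y^{[B]},\hat{\bm Y}_1^{[B]}|\bm X^{[B]},\Lambda)\nonumber\\
&\ge nH(Y^{[B]})-\sum_{l=1}^B\Big(nH(Y_{[l]}|X_{[l]},X_{1[l]})
+H(\hat{\bm Y}_{1[l]}|\bm X_{[l]},\bm X_{1[l]},\bm Y_{[l]},\Lambda_l)\Big)\label{second}
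\end{align}
where we used the chain rule and the fact that $\bm X_{1[l]}$ is a function of $(\Lambda,\hat{\bm Y}_1^{[l-1]})$. The seed $\Lambda_l$ is independent of $(\bm X_{[l]},\bm X_{1[l]},\bm Y_{[l]})$. Dropping the block index, we therefore have
\begin{align}
H(\hat{\bm Y}_1|\bm X,\bm X_1,\bm Y,\Lambda_l)
&=H(\hat{\bm Y}_1|\bm X_1,\Lambda_l)-I(\bm X,\bm Y;\hat{\bm Y}_1,\Lambda_l|\bm X_1)\nonumber\\
&\le nI(Y_1;\Yh_1|X_1)-nI(X,Y;\Yh_1|X_1)+O(\ln n)\nonumber\\
&=nI(Y_1;\Yh_1|X,X_1,Y)+O(\ln n)
\end{align}
We substitute this in (\ref{second}), expand $H(Y^{[B]})$ by the chain rule, divide by $nB$, and let $n\to\infty$. This gives (\ref{rate}).

\subsection{Proof of Theorem \ref{free}}\label{app:free}
Let $Z^*=Y$ if $I_1(p)>I_2(p)$, and $Z^*=Z$ otherwise. By the hypothesis, we can choose $\mu>\|\E[u|Z^*]\|$ and $\nu>\|\E[f|Y]\|$ such that $\theta\triangleq\mu\nu/\kappa<1$. In (\ref{last}), we set
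\begin{equation}
\epsilon^2=t\Big(\frac{\nu}{\mu\kappa}\Big)^d,\qquad\epsilon_1^2=t\Big(\frac{\mu}{\nu\kappa}\Big)^d
\end{equation}
Then $\epsilon\epsilon_1\kappa^d=t$ and $\epsilon^2\mu^{2d}=\epsilon_1^2\nu^{2d}=t\theta^d$. Below, $t\to0$ with $d$ fixed. The constants in $O(\cdot)$ may depend on $d$, whereas $c$ denotes a constant that depends only on $p$ and $p'$.

The groups are independent, so that $\E[U_k]=\E[F_k]=0$, and $\E[U_kF_j]$ equals $\kappa^d$ if $k=j$ and $0$ otherwise. Averaging the product of the two distributions in (\ref{last}), we obtain
\begin{equation}
p_{[B]}=(1-t)p+tp'+t^2a_0b_0\,p
\end{equation}
On the distributions with the same support as $p$, the functions $I_1$ and $I_2$ are smooth and concave. Hence, for $j=1,2$,
\begin{equation}\label{gain}
I_j(p_{[B]})\ge(1-t)I_j(p)+tI_j(p')-O(t^2)\ge R(p)+t\big(R(p')-R(p)\big)-O(t^2)
\end{equation}

Given $Y^{[B-1]}$, the inputs of the last block have the following density with respect to $p$:
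\begin{equation}
1+\epsilon\sum_{k=1}^K\E[U_k|Y^{[B-1]}]\,a_k+\epsilon_1\sum_{k=1}^K\E[F_k|Y^{[B-1]}]\,b_k+O(t)
\end{equation}
The conditional expectations factor over the blocks. Their norms are thus $\|\E[u|Y]\|^d\le\mu^d$ and $\|\E[f|Y]\|^d\le\nu^d$. Mutual information is at most the average relative entropy with respect to any fixed distribution, and relative entropy is at most the $\chi^2$-divergence. Consequently,
\begin{equation}\label{loss2}
I(Y_{[B]};Y^{[B-1]})\le I(X_{[B]},X_{1[B]};Y^{[B-1]})\le c\,t\theta^d+O(t^2)
\end{equation}
In the same way,
\begin{equation}\label{loss1}
I(X_{[B]};Z^{[B-1]})\le c\,\epsilon^2\|\E[u|Z]\|^{2d}+O(t^2)
\end{equation}
By (\ref{gain}) and (\ref{loss2}), the second term of the minimum in (\ref{rate}) is at least
\begin{equation}\label{total}
BR(p)+t\big(R(p')-R(p)-c\theta^d\big)-O(t^2)
\end{equation}
For the first term, the chain rule gives
\begin{align}
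I(X^{[B]};Z^{[B]})&\ge I(X^{[B-1]};Z^{[B-1]})+I(X_{[B]};Z_{[B]}|Z^{[B-1]})\nonumber\\
&\ge(B-1)I_1(p)+I_1(p_{[B]})-I(X_{[B]};Z^{[B-1]})
\end{align}
If $Z^*=Z$, this is also at least (\ref{total}), by (\ref{gain}) and (\ref{loss1}). If $Z^*=Y$, it is at least $BI_1(p)-O(t)$, where $I_1(p)>R(p)$. We first choose $d$ such that $c\theta^d<R(p')-R(p)$, and then choose $t$ small. Both terms then exceed $BR(p)$, and Lemma \ref{code} completes the proof.

\subsection{Proof of Lemma \ref{single}}\label{app:single}
{\bf Two scalar inequalities:} We first show that, for $0<\rho<1$ and all real $t$,
\begin{equation}\label{two}
1-\rho+\rho(\cosh t)^\rho\le\cosh\rho t
\end{equation}
The right hand side minus the left hand side vanishes at $t=0$, together with its first derivative. With $x=\tanh t$, its second derivative is
\begin{equation}\label{secder}
\rho^2(\cosh t)^\rho\bigg(\frac{(1+x)^\rho+(1-x)^\rho}{2}-1+(1-\rho)x^2\bigg)
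\end{equation}
The fraction equals $1-\sum_{k\ge1}c_kx^{2k}$, where $c_k=-\binom{\rho}{2k}\ge0$. Letting $x\to1$ gives $\sum_kc_k=1-2^{\rho-1}\le1-\rho$, since $2^{\rho-1}\ge e^{\rho-1}\ge\rho$. Thus (\ref{secder}) is nonnegative, which proves (\ref{two}).

Let $D_{\rm b}(\cdot\|\cdot)$ be the binary relative entropy. For $w\in[0,1]$ and $b\in[-1,1]$, the variational formulas for $\phi$ and $D_{\rm b}$ give
\begin{align}
\rho t\,wb&\le\rho w\phi(b)+w\rho\ln\cosh t\nonumber\\
&\le\rho w\phi(b)+D_{\rm b}(w\|\rho)+\ln\big(1-\rho+\rho(\cosh t)^\rho\big)
\end{align}
We apply (\ref{two}), move $\ln\cosh\rho t$ to the left, and take the supremum over $t$. This yields
\begin{equation}\label{sharp}
\phi(wb)\le D_{\rm b}(w\|\rho)+\rho w\phi(b)
\end{equation}

We also need, for $v\in[-1,1]$ and $\lambda>0$,
\begin{equation}\label{robust}
\phi\big(wb+(1-w)v\big)\le(1+\lambda)\phi(wb)+(2+1/\lambda)(1-w)\phi(v)
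\end{equation}
This is trivial for $w=1$. Otherwise, let $x=wb$ and $y=(1-w)v$, and note that $1-x^2\ge1-w$. The remainder $\phi(x+y)-\phi(x)-y\phi'(x)$ is the relative entropy between two signs with means $x+y$ and $x$. It is at most their $\chi^2$-divergence, which is
\begin{equation}
\frac{y^2}{1-x^2}\le(1-w)v^2\le2(1-w)\phi(v)
\end{equation}
Moreover, $|\phi'(x)|=\tanh^{-1}|x|\le|x|/\sqrt{1-x^2}$, so that
\begin{equation}
|y\phi'(x)|\le\sqrt{1-w}\,|vx|\le\frac{\lambda x^2}{2}+\frac{(1-w)v^2}{2\lambda}
\le\lambda\phi(x)+\frac{1-w}{\lambda}\phi(v)
\end{equation}
Adding the last two bounds proves (\ref{robust}).

\vspace*{0.1in}\noindent
{\bf Comparison of the two outputs:} Under $q$, define
\begin{gather}
s=q(S=1),\qquad r=s+\tau(1-s),\qquad w=s/r,\qquad\Gamma=\E\big[\phi(\E[X_1|S])\big]\nonumber\\
b=\E[X|S=1],\qquad b'=\E[XX_1|S=1],\qquad v=\E[X|S=0],\qquad v'=\E[XX_1|S=0]\nonumber
\end{gather}
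where expectations conditioned on null events are taken to be zero. By Jensen's inequality, $(1-s)\phi(v)$ and $(1-s)\phi(v')$ are both at most $\omega(q)$. We have
\begin{align}
D_q(JX)&=D_{\rm b}(r\|\rho)+r\phi\big(wb+(1-w)v\big)\nonumber\\
&\overset{1}{\le}D_{\rm b}(r\|\rho)+rD_{\rm b}(w\|\rho)+(\rho+\lambda)s\phi(b)+(2+1/\lambda)\tau\omega(q)\nonumber\\
&\overset{2}{=}D_q(S)+(\rho+\lambda)s\phi(b)+(2+1/\lambda)\tau\omega(q)\label{DJ}
\end{align}
where
\begin{enumerate}
\item follows from (\ref{robust}), (\ref{sharp}), $\phi(wb)\le w\phi(b)$ and $r(1-w)=\tau(1-s)$;
\item follows from expanding $D_q(S,J)=D_q(S)$ with $J$ first, since $J=0$ implies $S=0$.
\end{enumerate}
The relative entropy of a pair of signs $(X,X_1)$ with respect to a uniform pair is at most the $\chi^2$-divergence $(\E X)^2+(\E X_1)^2+(\E XX_1)^2$. Applying this for each value of $S$, and using $x^2\le2\phi(x)$, we obtain
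\begin{equation}\label{Dall}
D_q(S,X,X_1)\le D_q(S)+2s\phi(b)+2\Gamma+2s\phi(b')+4\omega(q)
\end{equation}
By data processing, $D_q(L)\le(1-\eta)D_q(JX)+\eta D_q(S,X,X_1)$. With (\ref{DJ}) and (\ref{Dall}), this gives
\begin{equation}
D_q(L)\le D_q(S)+(\rho+\lambda+2\eta)s\phi(b)+2\eta\Gamma+2\eta s\phi(b')+\big((2+1/\lambda)\tau+4\eta\big)\omega(q)
\end{equation}
On the other hand, the definition of $G$ gives
\begin{equation}
D_q(G)=D_q(S)+\beta_0s\phi(b)+(1-\beta)\gamma\,\Gamma+\beta\gamma\,s\phi(b')
\end{equation}
Since $2\eta=\beta(1-\beta)\gamma$, the lemma follows by comparing the coefficients.

\subsection{Proof of Theorem \ref{price}}\label{app:price}
Fix a code, generate $L_i$ and $G_i$ for each channel use, and let $W_i\triangleq J_iX_i$. Then $W^n$ reveals each symbol of $X^n$ independently with probability $\rho$, and $Y_{1i}=S_iW_i$. The assumption $\gamma\le\sigma/12$ gives
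\begin{equation}\label{consts}
\beta_0-\rho\ge\frac{11\sigma}{12},\qquad4\eta\le\frac{\sigma}{24},\qquad1-\gamma\ge\frac{11}{12}
\end{equation}
In particular, Lemma \ref{single} applies with $\lambda=\sigma/2$.

\vspace*{0.1in}\noindent
{\bf Factoring the correlation:} Define $M_i\triangleq\E[X_i|W^{i-1}]$ and $M_{1i}\triangleq\E[X_{1i}|W^{i-1}]$. The input $X_{1i}$ is a function of $(W^{i-1},S^{i-1})$, and $S^{i-1}$ is independent of $X^n$ given $W^{i-1}$. Therefore, $\E[X_iX_{1i}]=\E[M_iM_{1i}]$, and
\begin{equation}\label{CS}
\Big(\sum_i\E[X_iX_{1i}]\Big)^2\le\Big(\sum_i\E[M_i^2]\Big)\Big(\sum_i\E[M_{1i}^2]\Big)
\end{equation}

\vspace*{0.1in}\noindent
{\bf Predicting the transmitter:} By a $z$-sample of a sequence, we mean an observation that reveals each symbol independently with probability $z$. Let $\Psi(z)$ be the relative entropy between a $z$-sample of $X^n$ and a $z$-sample of a uniform sequence. The channel uses with $(T,T_1)=(1,0)$ provide the receiver with a $\beta_0$-sample, so that $\Psi(\beta_0)\le\Delta$. By the chain rule, and because a $\rho$-sample is a degraded version of a $\beta_0$-sample, $\Psi(\beta_0)\ge\beta_0\sum_i\E[\phi(M_i)]$. Hence,
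\begin{equation}\label{Mbound}
\sum_i\E[M_i^2]\le\frac{2\Delta}{\beta_0}
\end{equation}
We will also need to predict from both the past and the future. Let
\begin{equation}
\ell_i(z)\triangleq\E\Big[\phi\Big(\E\big[X_i\,\big|\,\text{a $z$-sample of }(X_j)_{j\ne i}\big]\Big)\Big]
\end{equation}
which is nondecreasing in $z$ by Jensen's inequality. Differentiating
\begin{equation}
\Psi(z)=\sum_{\mathcal A\subseteq\{1,\dots,n\}}z^{|\mathcal A|}(1-z)^{n-|\mathcal A|}\big(|\mathcal A|\ln2-H(X_{\mathcal A})\big)
\end{equation}
gives $\Psi'(z)=\sum_i\ell_i(z)$, as in the area theorem for erasure channels \cite{AKB}. Integrating from $\rho$ to $\beta_0$, we obtain
\begin{equation}\label{area}
\sum_i\ell_i(\rho)\le\frac{\Delta}{\beta_0-\rho}
\end{equation}

\vspace*{0.1in}\noindent
{\bf Predicting the relay:} We use the telescoping argument from the comparison of noisy channels \cite{KM}, which also underlies \cite{EGN}. For $0\le i\le n$, let $\Phi_i$ be the relative entropy of $(L_1,\dots,L_i,G_{i+1},\dots,G_n)$ with respect to $\pi_L^i\times\pi_G^{n-i}$. Since $G_i$ is a function of the $i$th output at the receiver, $\Phi_0\le\Delta$. Let
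\begin{equation}
V_i\triangleq(L_1,\dots,L_{i-1},G_{i+1},\dots,G_n)
\end{equation}
and let $q_i$ be the conditional distribution of $(S_i,X_i,X_{1i})$ given $V_i$. Neither terminal sees the additional randomness that produces $L_i$ and $G_i$ from this triple. That randomness is thus independent of the triple and $V_i$. By the chain rule and Lemma \ref{single},
\begin{equation}\label{step}
\Phi_i-\Phi_{i-1}=\E\big[D_{q_i}(L)-D_{q_i}(G)\big]\le\big((2+2/\sigma)\tau+4\eta\big)\,\E[\omega(q_i)]
\end{equation}

On the event $S_i=0$, we have $Y_{1i}=0$, and $Y_{1j}=S_jW_j$ for $j\ne i$. On this event, therefore, the whole sequence $X_1^n$, and with it $V_i$, is a function of $(W_j)_{j\ne i}$ and $(S_j,T_j,T_{1j},J_{1j})_{j\ne i}$. Given $(W_j)_{j\ne i}$, the latter variables and $S_i$ are jointly independent of $X^n$. By Jensen's inequality,
\begin{equation}\label{omega}
\E[\omega(q_i)]=\E\Big[\mathbf 1\{S_i=0\}\,\phi\big(\E[X_i|V_i,X_{1i},S_i]\big)\Big]\le(1-\alpha)\,\ell_i(\rho)
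\end{equation}
We now sum (\ref{step}) over $i$, and use (\ref{consts}), (\ref{area}), (\ref{omega}), $\sigma<1$ and $(1-\alpha)\tau=\rho(1-\rho)\le\frac14$. This gives
\begin{equation}
\Phi_n\le\Delta+\Big(\frac{1+\sigma}{2\sigma}+\frac{\sigma}{24}\Big)\frac{12\Delta}{11\sigma}
\le\Big(1+\frac{25}{22\sigma^2}\Big)\Delta\le\frac{5\Delta}{2\sigma^2}
\end{equation}
The output $L_i$ reveals $X_{1i}$ with probability $\eta$, and $L^{i-1}$ contains $W^{i-1}$. The chain rule and Jensen's inequality thus give $\Phi_n\ge\eta\sum_i\E[\phi(M_{1i})]$, and so
\begin{equation}\label{M1bound}
\sum_i\E[M_{1i}^2]\le\frac{5\Delta}{\sigma^2\eta}
\end{equation}
Substituting (\ref{Mbound}) and (\ref{M1bound}) in (\ref{CS}), we obtain
\begin{equation}
\Big(\sum_i\E[X_iX_{1i}]\Big)^2\le\frac{20\Delta^2}{\sigma^2\beta^2(1-\beta)\gamma(1-\gamma)}
\le\frac{22\Delta^2}{\sigma^2\beta^2(1-\beta)\gamma}
\end{equation}
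which is (\ref{priceineq}).

\subsection{Proof of Theorem \ref{comp}}\label{app:comp}
Let $\gamma_0\triangleq\gamma(1-\beta)$.

\vspace*{0.1in}\noindent
{\bf The combined scheme:} The rates in \cite[Theorem 7]{CEG} and \cite{CMG} satisfy
\begin{align}
R&\le I(U;Y_1|X_1,V)+I(X;Y,\Yh_1|X_1,U)\\
I(\Yh_1;Y_1|X_1,Y,U)&\le I(X_1;Y|U,V)\label{mixc}
\end{align}
for some $p(v)p(u|v)p(x|u)p(x_1|v)p(y,y_1|x,x_1)p(\hat y_1|x_1,y_1,u)$. In \cite{CEG}, the right hand side of (\ref{mixc}) is $I(X_1;Y|V)$, which is no larger. We have $I(X;\Yh_1|X_1,Y,U)\le I(Y_1;\Yh_1|X_1,Y,U)$ and $I(X;Y|X_1,U)=I(X;Y|X_1,U,V)$. Also, the inputs are independent given $(U,V)$. With $h=H(X|U,V)$, it follows that
\begin{align}
R&\le I(U;Y_1|X_1,V)+I(X,X_1;Y|U,V)\nonumber\\
&\le\alpha(\ln2-h)+\beta_0h+\big(\gamma_0+\tfrac32\beta\gamma\big)\ln2\nonumber\\
&=R_0-(\beta_0-\alpha)(\ln2-h)\le R_0
\end{align}

\vspace*{0.1in}\noindent
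{\bf The Kang--Ulukus rate:} In \cite[Theorem 1]{KU}, each tilde refers to one block earlier. The process is stationary, with inputs drawn from $p(x|\tilde x)p(x_1|\tilde{\hat y}_1)$, and the third condition of that theorem is
\begin{equation}
R+I(\Yh_1;Y_1|X_1,X)\le I(Y;\Yh_1,X_1,X|Q),\qquad Q\triangleq(\tilde Y,\tilde X_1,\tilde{\tilde X})
\end{equation}
Since $I(Y;\Yh_1|X,X_1,Q)\le I(Y_1;\Yh_1|X,X_1)$, it implies $R\le I(X,X_1;Y|Q)$. For any input distribution, $D(P_Y\|\pi_Y)\ge\beta_0\phi(\E X)+\gamma_0\phi(\E X_1)$. Applying (\ref{ident1}) for each value of $Q$, we obtain
\begin{equation}
R\le R_0+g\,\E[XX_1]-\tfrac12\beta_0\|\E[X|Q]\|^2-\tfrac12\gamma_0\|\E[X_1|Q]\|^2
\end{equation}
Given $(Q,\tilde X,\tilde Y_1)$, the inputs are independent, with means $M=\E[X|\tilde X]$ and $M_1=\E[X_1|\tilde X_1,\tilde Y_1]$. The event $(\tilde T,\tilde T_1)=(1,0)$ has probability $\beta_0$ and is independent of $(M,M_1)$. On this event, $Q$ determines $\tilde X$ and $\tilde Y_1$. Hence,
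\begin{equation}
R\le R_0+g\|M\|\|M_1\|-\tfrac12\beta_0\big(\beta_0\|M\|^2+\gamma_0\|M_1\|^2\big)
\end{equation}
This is at most $R_0$ if $g^2\le\beta_0^3\gamma_0$, which follows from the hypothesis because $4/(\ln2)^2>8$.

\vspace*{0.1in}\noindent
{\bf The upper bound:} With its auxiliary variable $U$ set to a constant, \cite[Theorem 1]{EGN} admits every rate up to the minimum of
\begin{gather}
I(X;Y,Y_1|X_1),\qquad I(X;Y,V|X_1)-I(V;X|X_1,Y_1),\nonumber\\
I(X,X_1;Y)-I(V;Y_1|X,X_1,Y)\label{three}
\end{gather}
for any $p(x,x_1)$ and $p(v|x,x_1,y_1)$ such that $I(V,X_1;Y_1)=I(V,X_1;Y)$. We use the inputs $p_\delta$, and let $V$ equal $Y_1$ with probability $z$ and a new symbol otherwise. At $\delta=0$, the difference $I(V,X_1;Y_1)-I(V,X_1;Y)$ equals $-I(X_1;Y)<0$ for $z=0$, and $R_{\rm b}-R_0>0$ for $z=1$. By continuity, for each small $\delta>0$ it vanishes at some $z$. For this $z$, since $Y_1$ is a function of $(X,Y)$,
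\begin{align}
I(X;V|X_1,Y)=I(Y_1;V|X_1,Y)&=I(V;Y_1|X_1)-I(V;Y|X_1)\nonumber\\
&=I(X_1;Y)-I(X_1;Y_1)
\end{align}
Both of the subtracted terms in (\ref{three}) are zero. The second expression is then the smallest, and by (\ref{pdelta}) it equals
\begin{equation}
I(X,X_1;Y)-I(X_1;Y_1)=R_0+g\delta-(\alpha+\beta\gamma)\phi(\delta)
\end{equation}
which exceeds $R_0$ for small $\delta>0$.

\end{document}
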